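\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal U}
\newcommand{\Hc}{\mathcal H}
\newcommand{\A}{\mathcal A}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Ex}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\Bag}{\mathsf{Bag}}
\newcommand{\eu}{\mathrm e}
\newcommand{\ind}[1]{\mathbf 1\left[#1\right]}

\title{Learning against Every Query-Bounded Adversary:\\
Tight Bounds for Proper Learners and Small Votes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many examples are needed to learn a classifier that withstands
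black-box attacks with $q$ label queries. Ashtiani, Pathak and Urner (2020)
obtained a proper robust learner with sample complexity
$\tilde O(d/\epsilon^2)$ for classes of VC-dimension $d$ that are properly
compressible and admit a perfect, proper and efficient adversary.
We show that \emph{every} VC-class, under \emph{every} perturbation type, is
properly learnable against \emph{all} $q$-query adversaries, even those that know
the training sample. The worst-case realizable sample complexity is
$\Theta((d(q+\log\frac1\epsilon)+\log\frac1\delta)/\epsilon)$.
A majority vote of $K\ge3$ hypotheses reduces this to
$O((d(1+q/K)+\log\frac1\delta)/\epsilon)$. For $d\gtrsim\log K$ we prove a matching
lower bound, except in the range $K\lesssim q\lesssim K\log^2K$, where a factor
$O(\log K)$ remains. For proper adversaries, $q$ is replaced by $\log(q+1)$ and
there is no exceptional range. As a consequence, the earlier theorem holds at rate
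$\tilde O(1/\epsilon)$, without compressibility, and for adversaries that are
neither perfect nor proper.
\end{abstract}

\section{Introduction}

We study classification in the presence of a test-time adversary with a limited
\emph{query budget}. The usual robust loss penalizes a classifier whenever a harmful
perturbation of the test point exists. An attacker with black-box access has to
find such a perturbation, and may have only a few queries with which to do so.

\citet{APU20} connected this budget to sample complexity. Their main theorem concerns a
class $\Hc$ of VC-dimension $d$ that has proper compression schemes of size
$O(d\log m)$ for samples of size $m$. It assumes an adversary that is \emph{perfect}
(it finds an adversarial point whenever there is one), \emph{proper} (it queries
only admissible perturbations) and \emph{efficient} (it makes $O(1)$ queries per point).
It concludes that $O(t\log^2t)$ examples, with $t=d/\epsilon^2$, suffice for
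realizable robust learning. The learner in their proof outputs a member of $\Hc$.
They asked about non-proper and non-perfect adversaries, and suggested that
the difficulty of robust learning might disappear against bounded ones.

For learners with unrestricted output, the difficulty has since disappeared
altogether: $O((d+\log\frac1\delta)/\epsilon)$ examples always suffice
\citep{M26,HS26}. These learners output majority votes whose size can be exponential
in $d$, and proper learning remains impossible in general \citep{MHS19}. The
question left by the theorem of \citet{APU20} is therefore what a bound on the
adversary does for a learner that must output one hypothesis, or a vote of a few.

We answer this with no assumption on the class beyond its VC-dimension, and none on the
perturbation type. A randomized proper learner defeats all $q$-query adversaries,
although they know everything except its coins. Each query costs
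$\Theta(d/\epsilon)$ examples, and a vote of $K$ hypotheses divides this cost by $K$.
If some $q$-query adversary finds adversarial points reliably, then defeating
it means being robust in the usual sense. This yields a stronger form of the
theorem of \citet{APU20}.

\subsection{Related work}

\citet{MHS19} showed that VC-classes are robustly learnable, and that some classes of
VC-dimension $1$ are not properly so. The optimal realizable rate was obtained
independently by \citet{M26} and \citet{HS26}, who bag robust empirical risk minimizers;
the latter also settle the agnostic case. The vote of \citet{M26} has
$O(d^*+\log\frac1\delta)$ members, where $d^*<2^{d+1}$ is the dual VC-dimension.
Known proper learners need more structure. \citet{HS26} assume a finite projection
number. \citet{AKM22} assume that all perturbation sets have size at most $k$, and
their bounds scale with $d\log k$. Our proper learner needs neither assumption.
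For perturbation sets of size $k$, our bounds also determine the sample complexity
between the single hypothesis of \citet{AKM22} and the large vote of \citet{M26}.

\citet{GU21} bound the query complexity of attacks in terms of the entropy of the
learned decision boundary. Their adversary does not see the training sample.
\citet{SHB19} study random ensembles as a defense against black-box attacks.

Our algorithm is the binomial bagging of \citet{HS26}, stopped after $K$ voters.
The idea of fixing an attack on each left-out example comes from that paper and from
\citet{M26}. The use of a second moment to save a logarithm is due to \citet{AHLZ24},
and the passage from leave-one-out to high-probability bounds to \citet{ACSZ23}.
A union bound would show that about $q+\log\frac1\epsilon$ voters drawn from these
ensembles suffice against $q$ queries. Our contributions concern fewer voters. The
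new ingredients are a voting inequality (Lemma~\ref{lem:vote}) and two constructions
that show it cannot be improved (Lemmas~\ref{lem:random} and~\ref{lem:clique}).

\subsection{Outline and summary of contributions}

\noindent{\bf The attack loss.}
Section~\ref{s:setup} defines the loss of a randomized learner against the best
$q$-query adversary (Def.~\ref{def:loss}) and reduces adversaries to short lists of
perturbations (Obs.~\ref{obs:list}).

\smallskip\noindent{\bf Proper learners and small votes.}
Section~\ref{s:upper} shows that every VC-class is learnable against all $q$-query
adversaries, properly or by a vote of $K$ hypotheses (Thm.~\ref{thm:main}). The proper
learner also works in the agnostic case (Thm.~\ref{thm:agnostic}).

\smallskip\noindent{\bf Non-proper and non-perfect adversaries.}
Any query-bounded adversary that finds existing adversarial points with probability
at least $\gamma>0$ implies proper learnability under the usual robust loss
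(Thm.~\ref{thm:reliable}). This answers the question of \citet{APU20}.

\smallskip\noindent{\bf Lower bounds.}
Section~\ref{s:lower} shows that the realizable bound for proper learners is optimal in
all parameters (Thm.~\ref{thm:lower1}). It also matches the bound for votes, outside
one range of $q$ (Thm.~\ref{thm:lowerK}).

\smallskip
Where the text gives only a sketch, the complete proof is in the appendix.

\section{Setup and Definitions}\label{s:setup}

Let $X$ be a domain and $\Hc\subseteq\{0,1\}^X$ a class with $\vc(\Hc)\le d$, where $d\ge1$.
A \emph{perturbation type} is a map $\U:X\to2^X$ with $x\in\U(x)$; the learner knows it.
For an example $\zeta=(x,y)$, the robust loss of a classifier $f$ is
\[
\ell^\U(f,\zeta)=\ind{\exists z\in\U(x):f(z)\ne y}.
\]
Its mean under a distribution $P$ is $\Lo_P^\U(f)$, and
$\Lo_P^\U(\Hc)=\inf_{h\in\Hc}\Lo_P^\U(h)$. We call $P$ \emph{realizable} if
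$\Lo_P^\U(\Hc)=0$, and a sample realizable if some $h\in\Hc$ has zero robust loss on it.
A sample from a realizable $P$ is almost surely realizable.

Throughout, $\epsilon\in(0,1/16]$, $\delta\in(0,1/8]$, $\log$ has base $2$, and asymptotic
notation hides only universal constants. We assume that the functions we integrate are
measurable, which is automatic for countable $X$. We use Sauer's lemma in the
following form: for $n\ge d$, the class $\Hc$ induces at most $(\eu n/d)^d$ labelings
of any set of at most $n$ points.

\begin{definition}[Query-bounded adversary]
A \emph{$q$-query adversary} is a randomized procedure that receives $(x,y)$ and a label
oracle for a classifier $f$. It makes at most $q$ adaptive queries anywhere in $X$ and
outputs some $z\in\U(x)$. It \emph{succeeds} if $f(z)\ne y$. It is \emph{proper} if all its
queries lie in $\U(x)$.
\end{definition}

We treat general and proper adversaries in parallel, by setting
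\[
b=q\quad\text{for general adversaries},\qquad
b=\log(q+1)\quad\text{for proper adversaries}.
\]

\begin{definition}[Attack loss]\label{def:loss}
The \emph{attack loss} of a distribution $M$ over classifiers is
\[
\Lo_P^{q}(M)=\Ex_{\zeta\sim P}\ \sup_{\A}\ \Pr_{f\sim M,\,\A}
[\A\text{ succeeds on }f\text{ at }\zeta],
\]
where $\A$ ranges over the $q$-query adversaries of the kind under consideration.
\end{definition}

We apply this to the law $M_S$ of a randomized learner's output given its sample $S$.
The adversary may thus depend on $\Hc$, $\U$, $P$, the learner and $S$, and it is
computationally unbounded. The learner's coins are tossed once, during training, and
the deployed classifier is deterministic. The loss averages over these coins.
The budget $q$ counts all the oracle answers available for an attack.

\begin{definition}[Votes and sample complexity]
A \emph{$K$-vote} is a classifier $z\mapsto\ind{\sum_{j=1}^Kw_jh_j(z)>1/2}$, where
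$h_1,\dots,h_K\in\Hc$ and $w$ is a probability vector. Let $m_K=m_K(d,q,\epsilon,\delta)$ be the
least $m$ such that every pair $(\Hc,\U)$ with $\vc(\Hc)\le d$ has a randomized learner
that outputs $K$-votes and satisfies
$\Pr_{S\sim P^m}[\Lo_P^q(M_S)>\epsilon]\le\delta$ for all realizable $P$.
\end{definition}

\begin{remark}
The case $K=1$ is proper learning. There the hidden coins are indispensable. The attack
loss of a deterministic learner equals its robust loss already for $q=0$, so the
impossibility result of \citet{MHS19} applies to it.
\end{remark}

\subsection{From adversaries to lists}

For an integer $k\ge1$ and $\zeta=(x,y)$, define
\[
V_k(M,\zeta)=\sup_{W\subseteq\U(x),\ |W|\le k}\ \Pr_{f\sim M}[\exists z\in W:f(z)\ne y].
\]
This is convex in $M$, and the supremum is attained when $M$ has finite support.
The next observation counts the outputs of an adversary, as \citet{GU21} also do.

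\begin{observation}\label{obs:list}
Fix $\zeta=(x,y)$, a $q$-query adversary and its coins. There is a set $W\subseteq\U(x)$ with
$|W|\le2^b$ such that every classifier on which the adversary succeeds gives some
point of $W$ a label other than $y$. Hence $\Lo_P^q(M)\le\Ex_{\zeta\sim P}V_{2^b}(M,\zeta)$.
\end{observation}

\begin{proof}
For a general adversary, let $W$ consist of its outputs on the at most $2^q$ answer
sequences. For a proper adversary, answer every query by $y$, and let $W$ consist of the
queries and the output of this run. If $f$ equals $y$ on $W$, then this is the actual
run on $f$, and it fails.
\end{proof}

\section{Learning VC Classes against Query-Bounded Adversaries}\label{s:upper}

Fix a deterministic robust empirical risk minimizer (RERM) over $\Hc$ that depends only on
the multiset of its input. For a sample $S$, let $Q_S$ be the law of its output on a
subsample that keeps each example independently with probability $1/2$.
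Given $S=(\zeta_1,\dots,\zeta_m)$, put
\[
S_n=(\zeta_1,\dots,\zeta_n),\qquad I=\{\lfloor m/2\rfloor+1,\dots,m\},\qquad
\bar Q=\frac1{|I|}\sum_{n\in I}Q_{S_{n-1}}.
\]
For odd $K$, the learner $\Bag_K$ outputs the majority of $K$ independent draws from $\bar Q$.
It calls RERM $K$ times and does not need to know $q$. In particular, $\Bag_1$ just runs
RERM on a hidden random part of the sample.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\U$ be any perturbation type, $P$ realizable, $m\ge d$ and $k\ge1$. With probability at
least $1-\delta$ over $S\sim P^m$, the output law $M_S$ of $\Bag_K$ satisfies
\[
\Ex_{\zeta\sim P}V_k(M_S,\zeta)=
\begin{cases}
O\Big(\dfrac{d\log(2km/d)+\log(1/\delta)}{m}\Big)&\text{if }K=1,\\[3mm]
O\Big(\dfrac{d(1+(\log k)/K)+\log(1/\delta)}{m}\Big)&\text{if $K\ge3$ is odd}.
\end{cases}
\]
Consequently,
\[
m_1=O\Big(\frac{d(b+\log(1/\epsilon))+\log(1/\delta)}\epsilon\Big),\qquad
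m_K=O\Big(\frac{d(1+b/K)+\log(1/\delta)}\epsilon\Big)\quad(K\ge3).
\]
\end{theorem}

\begin{proof}[Proof Sketch]
The adversary chooses its lists after seeing $S$, so uniform convergence for fixed finite
perturbation sets does not apply. We use a leave-one-out argument instead. Once a list
of size $L$ is fixed for each example, Sauer's lemma limits the number of error patterns,
and a pattern can occur only if the subsample misses all of its errors. This bounds
$\Ex V_L(\bar Q,\zeta)$, which settles $K=1$. It also gives
$\Ex V_L(\bar Q,\zeta)^2=O((d\log(2L)+\log\frac1\delta)/m)$. For $K\ge3$ we combine this with
Lemma~\ref{lem:vote} below. See Appendix~\ref{app:upper}.
\end{proof}

The same proper learner competes with the best \emph{fully} robust hypothesis when $P$ is
arbitrary. The proof is also in Appendix~\ref{app:upper}.

\begin{theorem}[Agnostic proper learning]\label{thm:agnostic}
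For every $\U$ and $P$, with probability at least $1-\delta$ over $S\sim P^m$, the output law of
$\Bag_1$ satisfies
\[
\Lo_P^q(M_S)\le\Lo_P^\U(\Hc)+O\Big(\sqrt{\frac{d(1+b)+\log(1/\delta)}m}\Big).
\]
\end{theorem}

\subsection{Voting shortens the adversary's list}

Let $\Maj_K(Q)$ be the law of the majority of $K$ independent draws from $Q$. The next
lemma says that a list of length $k$ against the vote is no more dangerous than a list of
length $k^{4/K}$ against a single voter. It uses no property of $\Hc$.

\begin{lemma}[Voting inequality]\label{lem:vote}
Let $Q$ have finite support, let $K\ge3$ be odd, and let $L\ge k^{4/K}$ be an integer. For every
example $\zeta$,
\[
V_k(\Maj_K(Q),\zeta)\le337\,V_L(Q,\zeta)^2.
\]
\end{lemma}

\begin{proof}
Write $\zeta=(x,y)$ and $v=V_L(Q,\zeta)$. We may assume $v\le1/16$, since otherwise the bound
exceeds $1$. For $z\in\U(x)$ let $E_z=\{h:h(z)\ne y\}$, so that $Q(E_z)\le v$.
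Choose $z_1,\dots,z_L\in\U(x)$ greedily, each maximizing the $Q$-mass that $E_{z_j}$ adds to the
union of its predecessors. Let $B=\bigcup_jE_{z_j}$. The gains are non-increasing and sum to
$Q(B)\le v$, so the last one is at most $v/L$. Therefore
\[
Q(E_z\setminus B)\le v/L\qquad\text{for every }z\in\U(x).
\]

Write $K=2r-1$, $a=\lfloor r/2\rfloor+1$ and $c=r-a+1=\lceil r/2\rceil$. Then $a,r\ge2$ and
$a,c\ge K/4$, so $L^c\ge k$. Fix a list $W\subseteq\U(x)$ of size at most $k$.

The probability that at least $a$ voters lie in $B$ is at most $2^Kv^a\le(16v)^a$.
Suppose that fewer do, and that the vote errs at some $z\in W$. Then at least $r$ voters lie in
$E_z$, and at least $c$ of them lie outside $B$. So there are disjoint sets of $c$ and $r-c$
voters, the first in $E_z\setminus B$ and the second in $E_z$. There are at most $k3^K$ choices
of $z$ and the two sets. By independence, this case has probability at most
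\[
k\,3^K(v/L)^cv^{r-c}\le3^Kv^r\le(9v)^r.
\]
The total is at most $(16v)^2+(9v)^2=337v^2$.
\end{proof}

\subsection{Reliable adversaries and robust PAC learning}

We now return to the usual robust loss.

\begin{definition}[Reliable adversary]
An adversary is \emph{$\gamma$-reliable for $K$-votes} if it succeeds with probability at least
$\gamma$ on every $K$-vote $f$ and every example $\zeta$ with $\ell^\U(f,\zeta)=1$.
\end{definition}

\begin{theorem}\label{thm:reliable}
Suppose that $(\Hc,\U)$ has a $q$-query adversary that is $\gamma$-reliable for $K$-votes, with $K$ odd.
Then there is a learner that, for every realizable $P$, outputs a $K$-vote $f$ with
$\Lo_P^\U(f)\le\epsilon$ with probability at least $1-\delta$. Its sample size obeys the bound on
$m_K$ in Theorem~\ref{thm:main}, with $b+\log(2/\gamma)$ in place of $b$.
\end{theorem}

\begin{proof}
Fix $\zeta$. Draw the adversary's coins $\lceil1/\gamma\rceil$ times independently, and take the union of
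the lists from Observation~\ref{obs:list}. The union has size at most $k=\lceil1/\gamma\rceil2^b$. For each
$K$-vote $f$ with $\ell^\U(f,\zeta)=1$, it contains an error of $f$ with probability at least
$1-1/\eu>1/2$. Averaging over $f$ gives $\Ex_{f\sim M_S}\ell^\U(f,\zeta)\le2V_k(M_S,\zeta)$.

By Theorem~\ref{thm:main}, the stated sample size ensures
$\Ex_{f\sim M_S}\Lo_P^\U(f)\le\epsilon/8$ with probability at least $1-\delta/3$.
Draw $J=\lceil\log(3/\delta)\rceil$ independent candidates from $M_S$. By Markov's inequality, one of
them has robust loss at most $\epsilon/4$, except with probability $\delta/3$.
Output the candidate with least empirical robust loss on $O(\log(J/\delta)/\epsilon)$ fresh examples.
By the multiplicative Chernoff bounds, except with probability $\delta/3$, all candidates of loss at
most $\epsilon/4$ score below $\epsilon/2$, and all candidates of loss above $\epsilon$ score above $\epsilon/2$.
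\end{proof}

A perfect adversary in the sense of \citet{APU20}, run on one point after an extra query to that
point, is $1$-reliable for $1$-votes. If it is also proper and efficient,
Theorem~\ref{thm:reliable} gives a proper robust learner with
$O((d\log\frac1\epsilon+\log\frac1\delta)/\epsilon)$ examples. This replaces their
$\tilde O(d/\epsilon^2)$ and requires no compression scheme. (For $K=1$, Theorem~\ref{thm:reliable}
can also be deduced from Observation~\ref{obs:list} by uniform convergence, as in \citet{AKM22},
since its adversary does not depend on the sample.)

\section{Lower Bounds and the Cost of a Query}\label{s:lower}

We first show that the realizable bound for proper learners is optimal, for both kinds of adversary.

\begin{theorem}\label{thm:lower1}
For all $d\ge1$ and $q\ge0$,
\[
m_1=\Theta\Big(\frac{d(b+\log(1/\epsilon))+\log(1/\delta)}\epsilon\Big).
\]
\end{theorem}

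For votes we need $d\gtrsim\log K$. Some such condition is necessary, because with
$2^{O(d)}+O(\log\frac1\delta)$ voters the dependence on $q$ vanishes \citep{M26}.

\begin{theorem}\label{thm:lowerK}
Let $K\ge1$, $\kappa=\lceil\log K\rceil+6$ and $d\ge30\kappa$. Then
\[
m_K=\Omega\Big(\frac{d(1+\theta\,b/K)+\log(1/\delta)}\epsilon\Big),
\]
where $\theta=1$ for proper adversaries and $\theta=\min\{1,q/(K\kappa^2)\}$ for general adversaries.
\end{theorem}

\begin{proof}[Proof Sketch]
For both theorems, we index hypotheses by words $\sigma\in[4]^N$, so that $h_\sigma$ is robust at a point
$x_{i,a}$ exactly when $\sigma_i=a$. A learner that has not seen coordinate $i$ must guess it. The
main task is to ensure that any $K$ voters that guess wrongly share an adversarial point that the
adversary can find. Adding a point for every set of $K$ hypotheses does this, but costs a factor
$\log K$ in VC-dimension. For proper adversaries we avoid this cost by using sparse random sets of
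hypotheses. For general adversaries we let the hypotheses be cliques of a locally sparse graph, whose
vertices the adversary locates by binary search. See Appendix~\ref{app:lower}.
\end{proof}

Thus, for $K\ge3$ and $d\ge30\kappa$, Theorem~\ref{thm:main} is optimal for all $q$ against proper
adversaries. Against general adversaries it is optimal when $q\le K$ or $q\ge K\kappa^2$. In between,
our bounds differ by a factor of at most $O(\log K)$, and we do not know the exact order.

All the instances in these proofs have a $1$-reliable adversary, and the lower bounds hold for their
usual robust loss as well. So they also apply to Theorem~\ref{thm:reliable} with $\gamma=1$. In
particular, for $K\ge3$ and $d\ge30\kappa$, the worst-case sample complexity of robust learning by
$K$-votes with perturbation sets of size at most $k$ is
$\Theta((d(1+(\log k)/K)+\log\frac1\delta)/\epsilon)$.

\section{Conclusion}

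A query bound on the adversary restores proper learnability for every VC-class. Each query costs
$\Theta(d/\epsilon)$ examples, the dependence on the budget is logarithmic for proper adversaries, and
voting divides the cost by the number of voters. Three questions remain. The first is the exact rate
for general adversaries when $K\ll q\ll K\log^2K$. The second is the agnostic rate for votes.
The third is what other aggregation rules can achieve, since our lower bounds cover only weighted
majorities.

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2023)]{ACSZ23}
I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 2023.

\bibitem[Aden-Ali et~al.(2024)]{AHLZ24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy.
Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.

\bibitem[Ashtiani et~al.(2020)]{APU20}
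H.~Ashtiani, V.~Pathak, and R.~Urner.
Black-box certification and learning under adversarial perturbations.
In \emph{ICML}, 2020. arXiv:2006.16520.

\bibitem[Attias et~al.(2022)]{AKM22}
I.~Attias, A.~Kontorovich, and Y.~Mansour.
Improved generalization bounds for adversarially robust learning. \emph{JMLR}, 23, 2022.

\bibitem[Bousquet et~al.(2020)]{BHMZ20}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy.
Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

\bibitem[Dubhashi and Ranjan(1998)]{DR98}
D.~Dubhashi and D.~Ranjan.
Balls and bins: A study in negative dependence.
\emph{Random Structures \& Algorithms}, 13(2), 1998.

\bibitem[Ehrenfeucht et~al.(1989)]{EHKV89}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant.
A general lower bound on the number of examples needed for learning.
\emph{Information and Computation}, 82(3), 1989.

\bibitem[G{\l}uch and Urbanke(2021)]{GU21}
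G.~G{\l}uch and R.~Urbanke.
Query complexity of adversarial attacks. In \emph{ICML}, 2021.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Montasser(2026)]{M26}
O.~Montasser.
Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro.
VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem[Shi et~al.(2019)]{SHB19}
K.~Shi, D.~Hsu, and A.~Bishop.
A cryptographic approach to black box adversarial machine learning. arXiv:1906.03231, 2019.

\bibitem[Vershynin(2018)]{V18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{s:upper}}\label{app:upper}

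\subsection{Background: from leave-one-out to high probability}

The following is a version of the argument of \citet{ACSZ23}. We include its proof for completeness.

\begin{lemma}\label{lem:hp}
Let $g(S,\zeta)\in[0,1]$ be symmetric in the entries of $S$, and let $\zeta_1,\dots,\zeta_m$ be i.i.d.\ from $P$.
Suppose that almost surely $\sum_{i=1}^ng(S_n^{-i},\zeta_i)\le\Gamma$ for all $n\le m$, where $S_n^{-i}$ omits
$\zeta_i$. Then, with probability at least $1-\delta$,
\[
\frac1{|I|}\sum_{n\in I}\Ex_{\zeta\sim P}\,g(S_{n-1},\zeta)\le\frac{8(\Gamma+\ln(1/\delta))}m.
\]
\end{lemma}

\begin{proof}
Put $\xi_n=g(S_{n-1},\zeta_n)$ and $r_n=\Ex[\xi_n\mid S_{n-1}]$. By convexity, every $[0,1]$-valued $\xi$
satisfies $\Ex\eu^\xi\le\eu^{2\Ex\xi}$ and $\Ex\eu^{-\xi}\le\eu^{-\Ex\xi/2}$. The second inequality, applied
conditionally on $S_{n-1}$ from the largest $n$ downwards, gives
$\Ex\exp\sum_{n\in I}(r_n/2-\xi_n)\le1$.

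Let $\mathcal G_n$ be generated by the multiset $\{\zeta_1,\dots,\zeta_n\}$ and by $\zeta_{n+1},\dots,\zeta_m$.
Each $\xi_{n'}$ with $n'>n$ is $\mathcal G_n$-measurable, and $\Ex[\xi_n\mid\mathcal G_n]\le\Gamma/n$ by
exchangeability. The first inequality, applied conditionally on $\mathcal G_n$ from the smallest $n$ upwards,
gives
\[
\Ex\exp\sum_{n\in I}\xi_n\le\exp\Big(2\Gamma\sum_{n\in I}\frac1n\Big)\le\eu^{2\Gamma}.
\]
By Cauchy--Schwarz, $\Ex\exp(\frac14\sum_{n\in I}r_n)\le\eu^\Gamma$. Markov's inequality and $|I|\ge m/2$
finish the proof.
\end{proof}

\subsection{Proofs}

The next lemma extends the counting argument of \citet{HS26} from single perturbations to lists.

\begin{lemma}\label{lem:loo}
Let $S=(\zeta_1,\dots,\zeta_n)$ be realizable, and put $v_i=V_L(Q_{S^{-i}},\zeta_i)$.
\begin{enumerate}
\item[(a)] If $R\subseteq[n]$ and $j\ge\max\{|R|,d\}$, then $\sum_{i\in R}v_i\le2d\log(\eu jL/d)$.
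\item[(b)] If $L=2^{\lambda-1}$ for an integer $\lambda\ge1$, then $\sum_{i=1}^nv_i^2\le89\,d\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\zeta_i=(x_i,y_i)$, fix lists $W_i\subseteq\U(x_i)$ attaining $v_i$, and let
\[
E(h)=\{i\in[n]:h(z)\ne y_i\text{ for some }z\in W_i\}.
\]
Let $T$ be a uniformly random subset of $[n]$, and let $h_T$ be the RERM of $(\zeta_i)_{i\in T}$.
Realizability gives $E(h_T)\cap T=\emptyset$. Conditioned on $i\notin T$, the law of $h_T$ is $Q_{S^{-i}}$.
Hence $\Pr[i\in E(h_T)]=v_i/2$.

(a) The set $E(h)\cap R$ is determined by the labels of $h$ on at most $jL$ points. So it ranges over a family
$\mathcal F$ of size at most $(\eu jL/d)^d$, and
\[
\Ex\,2^{|E(h_T)\cap R|}\le\sum_{F\in\mathcal F}2^{|F|}\,\Pr[T\cap F=\emptyset]=|\mathcal F|.
\]
By Jensen's inequality, $\frac12\sum_{i\in R}v_i=\Ex|E(h_T)\cap R|\le\log|\mathcal F|$.

(b) Sort the $v_i$ in non-increasing order. The first $d\lambda$ contribute at most $d\lambda$.
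Let $s\ge0$ and $j=2^sd\lambda$. A value of rank in $(j,2j]$ is at most the average of the $j$ largest values.
By (a), this average is at most
\[
\frac{2^{1-s}}\lambda\,(\log\eu+s+\log\lambda+\lambda-1)\le2^{1-s}(s+2).
\]
Therefore $\sum_iv_i^2\le d\lambda\big(1+4\sum_{s\ge0}(s+2)^22^{-s}\big)=89\,d\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $K=1$, apply Lemma~\ref{lem:hp} to $g(S,\zeta)=V_k(Q_S,\zeta)$. Lemma~\ref{lem:loo}(a) with $j=m$
allows $\Gamma=2d\log(\eu mk/d)$. Since $M_S=\bar Q$ and $V_k$ is convex, the first bound follows.

For odd $K\ge3$, let $\lambda=1+\lceil4(\log k)/K\rceil$ and $L=2^{\lambda-1}\ge k^{4/K}$. Apply
Lemma~\ref{lem:hp} to $g(S,\zeta)=V_L(Q_S,\zeta)^2$, with $\Gamma=89d\lambda$ from Lemma~\ref{lem:loo}(b).
By Lemma~\ref{lem:vote} and the convexity of $V_L^2$, with probability at least $1-\delta$,
\[
\Ex_\zeta V_k(\Maj_K(\bar Q),\zeta)\le337\,\Ex_\zeta V_L(\bar Q,\zeta)^2
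\le337\cdot\frac{8(89d\lambda+\ln(1/\delta))}m.
\]

For the sample complexities, take $k=2^b$, use Observation~\ref{obs:list} and solve for $m$.
For even $K\ge4$, run $\Bag_{K-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agnostic}]
Fix $h^*\in\Hc$ with $\Lo_P^\U(h^*)\le\Lo_P^\U(\Hc)+m^{-1/2}$. For an arbitrary sample of size $n$, define
$v_i$, $E(h)$, $T$ and $h_T$ as in Lemma~\ref{lem:loo}, with $L=2^b$. Then
$\Ex|E(h_T)\setminus T|=\frac12\sum_iv_i$. Since $h_T$ minimizes the robust loss on $T$,
\[
\Ex|E(h_T)\cap T|\le\Ex\sum_{i\in T}\ell^\U(h^*,\zeta_i)=\frac12\sum_i\ell^\U(h^*,\zeta_i).
\]
If the family $\{E(h):h\in\Hc\}$ shatters $j\ge d$ indices, then $2^j\le(\eu jL/d)^d$. So its VC-dimension is
at most some $D=O(d(1+b))$. We use the standard chaining bound \citep[Section~8.3]{V18}: for a family of
subsets of $[n]$ of VC-dimension at most $D$ and independent uniform signs $s_i$, one has
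$\Ex\max_E\sum_{i\in E}s_i=O(\sqrt{nD})$. Taking $s_i=-1$ exactly for $i\in T$, we obtain
\[
\sum_iv_i-\sum_i\ell^\U(h^*,\zeta_i)\le2\,\Ex\big[|E(h_T)\setminus T|-|E(h_T)\cap T|\big]\le O(\sqrt{nD}).
\]

Now put $\xi_n=V_L(Q_{S_{n-1}},\zeta_n)-\ell^\U(h^*,\zeta_n)\in[-1,1]$. With $\mathcal G_n$ as in
Lemma~\ref{lem:hp}, the last display gives $\Ex[\xi_n\mid\mathcal G_n]\le O(\sqrt{D/n})$. Apply Azuma's
inequality to $\xi_n-\Ex[\xi_n\mid\mathcal G_n]$ in decreasing order of $n$, and to
$\Ex[\xi_n\mid S_{n-1}]-\xi_n$ in increasing order. With probability at least $1-\delta$,
\[
\sum_{n\in I}\big(\Ex_\zeta V_L(Q_{S_{n-1}},\zeta)-\Lo_P^\U(h^*)\big)
=\sum_{n\in I}\Ex[\xi_n\mid S_{n-1}]\le O\big(\sqrt{mD}+\sqrt{m\log(1/\delta)}\big).
\]
Divide by $|I|$, and use convexity and Observation~\ref{obs:list}.
\end{proof}

\section{Proofs for Section~\ref{s:lower}}\label{app:lower}

\subsection{Hard instances}

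\begin{definition}
Fix $K$, $q$ and a kind of adversary. A \emph{hard instance of size $N$} consists of a finite domain with
distinct points $x_{i,a}$ ($i\in[N]$, $a\in[4]$), a class $\{h_\sigma:\sigma\in[4]^N\}$ and a perturbation
type $\U$, such that:
\begin{enumerate}
\item[(H1)] Every $h_\sigma$ is $0$ on all the points $x_{i,a}$ and on all the sets $\U(x_{i,\sigma_i})$.
All other points $z$, called \emph{probes}, have $\U(z)=\{z\}$.
\item[(H2)] A deterministic $q$-query adversary succeeds at each $(x_{i,a},0)$ on every $K$-vote in which
the voters $h_\sigma$ with $\sigma_i\ne a$ have total weight above $1/2$.
\end{enumerate}
\end{definition}

By (H1), a vote has a robust error at $(x_{i,a},0)$ only in the situation of (H2). If the adversary outputs
$x$ at all other examples $(x,y)$, it is therefore $1$-reliable for $K$-votes.

Hard instances can be multiplied. Take $g$ disjoint copies of the domain and the product of the classes.
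This is a hard instance of size $gN$ for the same $K$ and $q$, and its VC-dimension is at most $g$ times the
original one.

The following lemma uses the classical rare-points argument of \citet{EHKV89}.

\begin{lemma}\label{lem:hard}
If there is a hard instance of size $N$ and VC-dimension at most $d$, then
$m_K\ge\max\{N/(32\epsilon),\ \ln(1/(2\delta))/(8\epsilon)\}$. The same bound holds for learners that output
a $K$-vote of robust loss at most $\epsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Add a point $x_0$ with $\U(x_0)=\{x_0\}$ that every hypothesis labels $0$. For any $K$-vote and any $i$, at most
two values $a$ have the property that the voters with $\sigma_i=a$ carry weight at least $1/2$. So the
adversary succeeds at $(x_{i,a},0)$ for at least two of the four values of $a$.

Draw $\tau\in[4]^N$ uniformly. Let $P_\tau$ put mass $16\epsilon/N$ on each $(x_{i,\tau_i},0)$ and the rest on
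$(x_0,0)$. It is realized by $h_\tau$. Let $\rho\in[0,16\epsilon]$ be the $P_\tau$-mass on which the adversary
succeeds against the learner's output. If $m\le N/(32\epsilon)$, each index $i$ is absent from the sample with
probability at least $1/2$. Given that it is absent, $\tau_i$ is uniform and independent of the output.
Hence $\Ex\rho\ge4\epsilon$, and so $\Pr[\rho>\epsilon]\ge3/15>\delta$. The same holds for the average of $\rho$
over the learner's coins. These two quantities bound the robust loss and the attack loss from below, so
either guarantee fails for some $\tau$.

For the second bound, put mass $4\epsilon$ on $(x_{1,a},0)$ and the rest on $(x_0,0)$. The sample consists only of
copies of $(x_0,0)$ with probability $(1-4\epsilon)^m\ge\eu^{-8\epsilon m}$. Choose $a$ so that, on this sample, the
adversary succeeds at $(x_{1,a},0)$ with probability at least $1/2$ over the learner's coins. On this sample the
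attack loss is at least $2\epsilon$, and the robust loss is $4\epsilon$ with probability at least $1/2$. Either
guarantee thus requires $\delta\ge\frac12\eu^{-8\epsilon m}$.
\end{proof}

\paragraph{The basic instance.}
Let $N=1$. Take probes $z_1,\dots,z_4$ with $h_\sigma(z_a)=\ind{\sigma\ne a}$ and
$\U(x_{1,a})=\{x_{1,a},z_a\}$. The VC-dimension is $1$, and the adversary outputs $z_a$ without any query.
With $d$ copies, Lemma~\ref{lem:hard} gives, for all $K$ and $q$,
\begin{equation}\label{eq:basic}
m_K=\Omega\big((d+\log(1/\delta))/\epsilon\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower1}}

The upper bound is Theorem~\ref{thm:main}. In view of \eqref{eq:basic}, two terms remain.

\paragraph{The term $db/\epsilon$.}
We may assume $b\ge2$. Let $N=\lfloor b/2\rfloor$, and read each $\sigma\in[4]^N$ as a binary string of length $2N$.
Take a probe $z_\pi$ for each binary string $\pi$ of length at most $2N$, and set
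\[
h_\sigma(z_\pi)=\ind{\pi\text{ is a prefix of }\sigma},\qquad
\U(x_{i,a})=\{x_{i,a}\}\cup\{z_\sigma:\sigma\in[4]^N,\ \sigma_i\ne a\}.
\]
This adds a search tree to the private adversarial points of \citet{MHS19}. For any two probes, the sets of
hypotheses that label them $1$ are nested or disjoint, so the VC-dimension is $1$. A general adversary learns
$\sigma$ with $2N\le q$ queries and outputs $z_\sigma$ if it is admissible. A proper adversary queries all the
probes in $\U(x_{i,a})$, of which there are at most $4^N-1\le q$. Take $d$ copies and apply Lemma~\ref{lem:hard}.

\paragraph{The term $d\log(1/\epsilon)/\epsilon$.}
This term is known for ordinary proper learning \citep{BHMZ20}; we check it for our loss.
Let $r=\lfloor1/(8\epsilon)\rfloor\ge2$, $X=[d]\times[r+1]$ and $\U(x)=\{x\}$. For $\tau\in[r+1]^d$, let
$h_\tau(i,a)=\ind{\tau_i=a}$, and let $P_\tau$ be uniform on the $dr$ zeros of $h_\tau$, with label $0$. The class
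has VC-dimension $d$. Draw $\tau$ uniformly, and suppose $m\le\frac14dr\ln r$.

By negative association of occupancy numbers \citep{DR98}, the probability that all $r$ support points of row $i$
are sampled is at most the product of their individual probabilities of being sampled. This is
\[
\big(1-(1-\tfrac1{dr})^m\big)^r\le\exp\big(-r\eu^{-2m/(dr)}\big)\le\eu^{-\sqrt r}<\tfrac14.
\]
If they are not all sampled, then given the sample $\tau_i$ is uniform on at least two values. A proper learner then
errs in row $i$ with probability at least $1/2$, at a cost of $1/(dr)$. The error thus has mean at least $3/(8r)$ and
is at most $1/r$. Whether or not we average over the learner's coins, it exceeds $1/(8r)\ge\epsilon$ with probability
at least $2/7>\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:lowerK}}

Recall that $\kappa\ge6$ and $2^\kappa\ge64K$. In both constructions, all hypotheses label the points $x_{i,a}$ by $0$,
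so only probes can be shattered.

\begin{lemma}[Proper adversaries]\label{lem:random}
Let $u\ge1$ be an integer and $q\ge2^{15uK}$. For proper adversaries, there is a hard instance of size $N=\kappa u$
and VC-dimension less than $\kappa$. Its perturbation sets have size at most $2^{15uK}+1$.
\end{lemma}

\begin{proof}
Let $p=2^{-8u}$ and $k=4NKp^{-K}$. Since $\log\kappa\le3K$,
\[
\log k=2+\log\kappa+\log u+\log K+8uK\le15uK.
\]
Let $\U(x_{i,a})$ consist of $x_{i,a}$ and $k$ probes of its own. For each probe $z$, draw a set $A_z\subseteq[4]^N$
that contains each word with probability $p$, all choices being independent. For a probe $z\in\U(x_{i,a})$, set
\[
h_\sigma(z)=\ind{\sigma\in A_z\text{ and }\sigma_i\ne a}.
\]
Then (H1) holds. The adversary queries all $k$ probes in $\U(x_{i,a})$. So (H2) holds provided that, for every
$(i,a)$, every $K$-tuple of words lies in $A_z$ for some probe $z\in\U(x_{i,a})$. This fails with probability at most
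\[
4N\cdot4^{NK}(1-p^K)^k\le4N\cdot4^{NK}\eu^{-4NK}<1/2.
\]

If a given set of $\kappa$ probes is shattered, then at least $2^{\kappa-1}$ words each lie in at least $\kappa/2$ of
the corresponding sets $A_z$. A word does so with probability at most $2^\kappa p^{\kappa/2}=2^{\kappa-4N}$,
independently of the other words. The set is therefore shattered with probability at most
\[
(4^N2^{\kappa-4N})^{2^{\kappa-1}}\le2^{-\kappa u2^{\kappa-1}}.
\]
There are at most $(4Nk)^\kappa$ such sets, and
\[
\log(4Nk)=4+2\log\kappa+2\log u+\log K+8uK\le15uK+2\log\kappa\le u2^{\kappa-1}-1.
\]
The last step uses $2^{\kappa-2}\ge16K$ and $2^{\kappa-2}\ge2\log\kappa+1$. So some set of $\kappa$ probes is shattered
with probability at most $2^{-\kappa}$. Hence some choice of the sets $A_z$ has both required properties.
\end{proof}

The second construction includes probes indexed by small sets, a device that \citet{M26} uses for a lower bound on
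oracle calls. Here we must also let the adversary find the right probe from the labels of the vote alone.
In addition, the VC-dimension of $t\le\kappa$ blocks together must be $O(\kappa)$, whereas a product would give
order $t\log K$.

\begin{lemma}[General adversaries]\label{lem:clique}
Let $t,u$ be integers with $1\le t\le\kappa$ and $u\ge2t\kappa$, and let $q\ge8uK$. For general adversaries, there is a
hard instance of size $N=tu$ and VC-dimension less than $30\kappa$.
\end{lemma}

\begin{proof}
\emph{The graph.}
For $j\in[t]$, let $\Omega_j=\{j\}\times[4]^u\times[2^{4u}]$, and let $\Omega=\bigcup_j\Omega_j$. Then
$|\Omega_j|=2^{6u}$ and $|\Omega|\le2^{7u}$. The middle component of a vertex is its \emph{word}. A \emph{cell} is a
set $\{j\}\times\{\omega\}\times[2^{4u}]$. We claim that some graph on $\Omega$ has the following properties.
\begin{enumerate}
\item[(G1)] Every nonempty set of fewer than $t$ vertices has a common neighbor in every cell disjoint from it.
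\item[(G2)] Every set of $v$ vertices with $1\le v\le2^{u/t}$ spans fewer than $8tv$ edges.
\end{enumerate}
Include each edge independently with probability $p=2^{-2u/t}$. Since $u\ge12$ and $t\le u$, property (G1) fails with
probability at most
\[
|\Omega|^t(1-p^t)^{2^{4u}}\le2^{7u^2}\exp(-4^u)<1/2.
\]
A set of $v$ vertices has at most $(\eu v/(16t))^{8tv}\le v^{8tv}$ sets of $8tv$ pairs. So (G2) fails with probability
at most
\[
\sum_{1\le v\le2^{u/t}}|\Omega|^v(vp)^{8tv}\le\sum_{v\ge1}(2^{7u}2^{-8u})^v<1/2.
\]
This proves the claim. Fix such a graph.

By (G2), every nonempty set $Y$ of at most $2^{u/t}$ vertices has a vertex with fewer than $16t$ neighbors in $Y$.
That vertex lies in at most $2^{16t}$ cliques of $Y$. Deleting it and repeating, we see that
\begin{equation}\label{eq:cliques}
Y\text{ contains at most }1+|Y|2^{16t}\text{ cliques, including the empty one.}
\end{equation}

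\emph{The instance.}
Write $\sigma\in[4]^N$ as $(\sigma^1,\dots,\sigma^t)$ with $\sigma^j\in[4]^u$. Using (G1) repeatedly, choose a clique
$C_\sigma=\{v_1(\sigma),\dots,v_t(\sigma)\}$ in which $v_j(\sigma)\in\Omega_j$ has word $\sigma^j$.
Order each $\Omega_j$ linearly. Take a probe $z_{j,A}$ for each $A\subseteq\Omega_j$ that differs from a (possibly empty)
initial segment in at most $K$ elements, and set
\[
h_\sigma(z_{j,A})=\ind{v_j(\sigma)\in A}.
\]
Let coordinate $i$ be position $l$ of block $j$. Call a vertex of $\Omega_j$ \emph{exposed} for $(i,a)$ if letter $l$
of its word is not $a$. Define
\[
\U(x_{i,a})=\{x_{i,a}\}\cup\{z_{j,B}:|B|\le K\text{ and all vertices of $B$ are exposed for }(i,a)\}.
\]
If $\sigma_i=a$, then $v_j(\sigma)$ is not exposed. So (H1) holds.

\emph{The VC-dimension.}
Take $s=30\kappa$ probes, of which $s_j$ belong to block $j$. Write each of their sets $A$ as the symmetric difference of
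an initial segment and an exceptional set of size at most $K$. Let $Y$ be the union of the exceptional sets. Then
$|Y|\le30\kappa K\le2^{2\kappa}\le2^{u/t}$. The initial segments cut $\Omega_j$ into at most $s_j+1$ intervals.
The labels of $h_\sigma$ on the probes are determined by the clique $C_\sigma\cap Y$ and by the interval containing each
$v_j(\sigma)$. By \eqref{eq:cliques}, the number of labelings is at most
\[
(1+30\kappa K2^{16t})\prod_{j=1}^t(s_j+1)\le2^{18\kappa}(1+s/t)^t\le2^{18\kappa}31^\kappa<2^s.
\]
Here we used $t\le\kappa$ and the fact that $(1+s/t)^t$ increases with $t$. So the probes are not shattered.

\emph{The adversary.}
Fix $(i,a)$, with $i$ in block $j$. A $K$-vote $f$ induces a probability measure $\mu$ on $\Omega_j$, in which each voter
$h_\sigma$ places its weight on $v_j(\sigma)$. This measure has at most $K$ atoms, and $f(z_{j,A})=\ind{\mu(A)>1/2}$.
In the situation of (H2), the exposed vertices have mass above $1/2$.

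The adversary keeps a set $F$ of known atoms, initially empty. Let $B$ be the set of exposed members of $F$.
It queries $z_{j,B}$, which lies in $\U(x_{i,a})$, and outputs it if the label is $1$. Otherwise it considers the sets
\[
A_r=B\cup(J_r\setminus F),\qquad0\le r\le2^{6u},
\]
where $J_r$ consists of the first $r$ vertices of $\Omega_j$. Each $A_r$ differs from $J_r$ only inside $F$, so it defines
a probe. We have $\mu(A_0)=\mu(B)\le1/2$. The last set contains all exposed vertices, so its mass is above $1/2$.
Binary search with $6u$ queries finds an $r$ with $\mu(A_{r-1})\le1/2<\mu(A_r)$. The $r$-th vertex is then an atom outside
$F$. The adversary adds it to $F$ and starts again.

There are at most $K$ atoms, so the adversary succeeds after at most $K$ searches and $K(6u+1)+1\le8uK$ queries.
On any other classifier, if it has not succeeded by then, it stops and outputs $x_{i,a}$.
\end{proof}

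\begin{proof}[Proof of Theorem~\ref{thm:lowerK}]
Consider proper adversaries first. If $b<16K$, then \eqref{eq:basic} suffices. Otherwise let $u=\lfloor b/(16K)\rfloor$, so
that $q=2^b-1\ge2^{15uK}$. Take $\lfloor d/\kappa\rfloor$ copies of the instance of Lemma~\ref{lem:random}. The result has
VC-dimension at most $d$ and size $\lfloor d/\kappa\rfloor\kappa u=\Omega(db/K)$.

Now consider general adversaries. If $q<16K\kappa$, then $\theta q/K<256$ and \eqref{eq:basic} suffices. Otherwise let
$u=\lfloor q/(8K)\rfloor\ge2\kappa$ and $t=\min\{\kappa,\lfloor u/(2\kappa)\rfloor\}$. Take $\lfloor d/(30\kappa)\rfloor$ copies
of the instance of Lemma~\ref{lem:clique}. The result has VC-dimension at most $d$ and size at least
\[
\frac d{60\kappa}\,tu\ge\frac{du}{60}\min\Big\{1,\frac u{4\kappa^2}\Big\}=\Omega(d\,\theta q/K).
\]
In both cases, Lemma~\ref{lem:hard} and \eqref{eq:basic} give the theorem.
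\end{proof}

\end{document}
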